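\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\title{Freeze-Tag is Strongly NP-Hard in 2D with Every Norm,\\ with Exponential Lower Bounds under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
The Freeze-Tag Problem (FTP) of Arkin et al.\ asks how quickly a swarm of $n$ robots can be awakened when one starts awake and every awakened robot may help. Hardness proofs have been given for the $L_p$ distances in 3D, for the Euclidean plane and, recently, for the $L_1$ plane. We prove that the FTP is strongly NP-hard for every norm in every fixed dimension $d\ge2$. The reduction is many-one when the norm can be evaluated efficiently, and a Turing reduction otherwise. Under the Exponential Time Hypothesis (ETH), it also excludes running time $2^{o(n)}$, so the known $2^{O(n)}$ algorithm has the optimal order of exponent already in the plane. For the $L_1$ distance, a second reduction shows that, under ETH, no $(1+\epsilon)$-approximation runs in time $2^{o(1/\epsilon^{d-1})}$ times a polynomial.

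\medskip
\noindent{\bf Keywords}\quad Freeze-Tag, NP-Hardness, Exponential Time Hypothesis, Normed Spaces, Approximation Schemes

\section{Introduction}
Arkin et al.\ \cite{Arkin} proposed the Freeze-Tag Problem as a model for switching on a robot swarm. There are $n$ robots at given points of a metric space. One of them, the source, is awake. Awake robots travel at unit speed and awaken the sleeping robots they reach. The time of the last awakening is the makespan, and the decision problem asks whether it can be kept within a limit $L$.

The problem is strongly NP-hard on weighted stars \cite{Arkin}. In 3D, hardness was proved by Johnson \cite{Johnson} for $L_2$, by Demaine and Rudoy \cite{DR} for $L_p$ with $p>1$, and by Silva \cite{Silva} for $L_1$ (see also \cite{PS23}). The results closest to ours concern the plane. Abel, Akitaya and Yu \cite{AAY} proved NP-hardness for $L_2$, and a preprint of Pedrosa and Silva \cite{PS25} gives strong NP-hardness for $L_1$. As for algorithms, there is an approximation scheme for $L_p$ distances in $\mathbb R^d$ with running time $O(n\log n)+2^{(d/\epsilon)^{O(d)}}$ \cite{Arkin} (we quote the bound from \cite{Return}). Bonichon et al.\ \cite{Return} solve the FTP exactly with $O(3^nn^2)$ operations on distances. For variants in which the robots must return, they exclude time $2^{o(n)}$ in general metrics under ETH.

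We strengthen the theorem of \cite{Silva}, and the planar results, in two ways. Theorem~\ref{all} gives strong NP-hardness for every norm in dimension at least two, using Turing reductions for norms that cannot be evaluated efficiently. The dimension is best possible: on a line, one tries each choice of the first robot to awaken and then sweeps in both directions. The same theorem excludes time $2^{o(n)}$ under ETH. By contrast, the planar Euclidean TSP is solvable in time $2^{O(\sqrt n)}$ \cite{TSP}. Theorem~\ref{approx} shows that, for $L_1$ and under ETH, the factor $2^{(1/\epsilon)^{O(d)}}$ of the approximation scheme cannot be lowered to $2^{o(1/\epsilon^{d-1})}$. In 3D this excludes $2^{o(1/\epsilon^2)}$, whereas the gap in the construction of \cite{Silva} could exclude at most $2^{o(1/\epsilon)}$.

Two ideas come from the star reduction of \cite{Arkin}: forcing each robot to finish at its own distant goal, and encoding a numerical matching by doubled deadlines. To our recollection, \cite{PS25} also starts from numerical matching. None of our proofs relies on an earlier hardness result for the FTP.

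\section{Reductions}
Both reductions start from \emph{Cubic 1-in-3-SAT}. An instance has $\nu$ variables and $\nu$ clauses. Each clause consists of three distinct unnegated variables, and each variable occurs in three clauses. An assignment is satisfying if every clause has exactly one true variable. This problem is known to be NP-complete \cite{Schaefer,MR}. We need a reduction of linear size, because ETH implies that 3SAT with $m$ clauses has no $2^{o(m)}$ algorithm \cite{IPZ}. Standard gadgets provide one.

\begin{lemma}\label{sat}
A 3SAT formula with $m$ clauses can be transformed in polynomial time into an equivalent Cubic 1-in-3-SAT instance with $\nu=O(m)$ and $3\mid\nu$.
\end{lemma}
\begin{proof}
We write the new clauses as integer equations in $0/1$ variables. Add $f+f+t=1$, which forces $f=0$, and $x+\bar x+f=1$ for every variable $x$, treating $\bar x$ as a new variable. Replace a clause with literals $x,y,z$ by
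\[\bar x+p+q=1,\qquad y+q+r=1,\qquad \bar z+r+s=1,\]
with fresh $p,q,r,s$. These are solvable exactly when $x\vee y\vee z$ holds.

Now repeat every equation three times. If a variable has $3h$ occurrences, replace them by distinct copies $y_1,\dots,y_{3h}$, indexed cyclically. For each of the $2h$ triples $\{y_{3i-2},y_{3i-1},y_{3i}\}$ and $\{y_{3i-1},y_{3i},y_{3i+1}\}$, take fresh $p,q$ and add $y+p+q=1$ for its three members $y$. These equations are solvable exactly when all copies agree. Every variable now occurs three times, and the number of equations is a multiple of three.
\end{proof}

In our FTP instances the source is at the origin, and $L$ and all coordinates are integers. Let $\Delta$ be the largest of their absolute values. Strong NP-hardness means hardness when these numbers are written in unary. We put $[k]=\{1,\dots,k\}$.

Schedules correspond to \emph{wake-up trees} \cite{Arkin}. All robots at a point may be awakened on the first visit, so we take the occupied points as vertices. The root is the origin. A point holding $r$ robots has at most $r+1$ children, or at most $r$ if it is the root. A point is awakened at the time given by the length of its path from the root.

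\begin{lemma}\label{count}
Suppose the occupied points are divided into \emph{inner} points, which include the origin and hold $N$ robots in total, and $N$ nonempty sets called \emph{goals}. Take a wake-up tree whose makespan is less than $\|Z\|+\|Z-V\|$ whenever $Z$ lies in a goal and $V$ is an occupied point outside that goal. Then no edge leaves a goal, and exactly one edge enters each goal. Every inner point has the maximum allowed number of children and has a descendant in a goal.
\end{lemma}
\begin{proof}
An edge $ZV$ leaving a goal would reach $V$ too late. If there are $p$ inner points, they have at most $N+p-1$ children, of which $p-1$ are inner. Each of the $N$ goals needs an entering edge, so equality holds throughout. In particular, no inner point is a leaf.
\end{proof}

The first reduction passes through a numerical matching problem.

\begin{lemma}\label{numbers}
From an instance given by Lemma~\ref{sat}, one can compute in polynomial time positive integers $a_i,b_i,c_i=O(\nu^2)$, for $i\in[k]$ with $k=4\nu+1$, such that
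\[a_1<\dots<a_{k-1}=a_k\le\min_j b_j,\qquad \sum a_i+\sum b_i=\sum c_i,\]
and the instance is satisfiable iff there is a \emph{matching}, that is, a pair of permutations $\sigma,\pi$ with $a_{\sigma(j)}+b_j=c_{\pi(j)}$ for all $j$.
\end{lemma}
\begin{proof}
Number the variables and the clauses by $[\nu]$, and let $\langle x,j,v\rangle=8(\nu+1)x+8j+v$. Form three lists of length $4\nu$:
\begin{itemize}
\item The $a$'s are $\langle x,0,v\rangle$ for $x\in[\nu]$ and $v\in\{0,1,2,3\}$.
\item The $b$'s are $\langle0,j,1\rangle,\langle0,j,0\rangle,\langle0,j,0\rangle$ for $j\in[\nu]$, together with $\nu/3$ copies of $\langle0,0,0\rangle$ and $2\nu/3$ copies of $\langle0,0,3\rangle$.
\item The $c$'s are $\langle x,0,3\rangle$ for $x\in[\nu]$, and $\langle x,j,i\rangle$ whenever the $i$-th occurrence of $x$ is in clause $j$, for $i\in[3]$.
\end{itemize}
Adding an $a$ to a $b$ causes no carry. The identity between the sums holds digit by digit; in the last digit it reads $6\nu+3\nu=9\nu$.

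In a matching, $\langle x,0,3\rangle$ is formed from an $a$ with $v=3$ or $v=0$. Call $x$ true in the first case. Its remaining $a$'s then end in $0,1,2$ and must produce $1,2,3$, so its three occurrences use $b$'s ending in $1$. In the second case they all use $b$'s ending in $0$. Hence every clause has exactly one true variable. Conversely, a satisfying assignment has exactly $\nu/3$ true variables, so the same rule defines a matching.

Finally, sort the $a$'s and add the largest, $a_{k-1}$, to every $b$ and $c$. Append $a_k=a_{k-1}$, $b_k=1+\max_{i<k}c_i$ and $c_k=a_k+b_k$. Any matching must use these three values together.
\end{proof}

Call a norm \emph{evaluable} if, given an integer vector $Z$, an integer within $1$ of $\|Z\|$ can be computed in time polynomial in $\|Z\|_\infty$. Examples are $L_\infty$ and $L_p$ for rational $p\ge1$. Our only geometric tool is that every unit circle has a nearly straight piece. It yields parallel segments between which all trips take almost the same time.

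\begin{lemma}\label{flat}
Fix a norm on $\mathbb R^2$. Given an integer $H\ge100$ and access to evaluations of the norm within $1$, one can find in time $H^{O(1)}$ integer vectors $U,V$ with entries $O(H^3)$ such that $\|V\|\ge H$, $\|U\|\ge H\|V\|$ and
\[\bigl|\,\|U+yV\|-\|U\|\,\bigr|\le\|V\|/8\qquad\text{for all }|y|\le H.\]
\end{lemma}
\begin{proof}
Let $E=(0,1)$, $\beta=\|E\|$ and $q=\lambda H$, where $\lambda$ is a large integer constant depending on the norm. The second differences of $i\mapsto\|(q,i)\|$ at $i=1,\dots,q$ add up to at most $2\beta$. So some $P=(q,i)$ with $i\in[q]$ satisfies
\[\|P\pm E\|\le\|P\|\pm\gamma+\beta/q,\qquad\text{where }\gamma=\tfrac12(\|P+E\|-\|P-E\|).\]
Here $|\gamma|\le\beta\le\|P\|$. Put $F=E-\gamma P/\|P\|$. Since $2P\pm F=(P\pm E)+(1\mp\gamma/\|P\|)P$, we get
\[\|2P\pm F\|\le2\|P\|+\beta/q.\]
Moreover $\|F\|\le2\beta$, and $q=\det(P,F)\le2q\|F\|_\infty$. Thus $\|F\|=\Theta(1)$.

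Let $U=2HqP$, and obtain $V$ by rounding the entries of $qF$. With constants independent of $\lambda$, we have $\|V\|=\Theta(q)$, $\|U\|=\Theta(Hq^2)$ and $\|U\pm HV\|\le\|U\|+O(H)$. For large $\lambda$, therefore,
\[\|V\|\ge4H,\qquad\|U\|\ge4H\|V\|,\qquad\|U\pm HV\|-\|U\|\le\|V\|/32.\]
The algorithm tries all pairs of integer vectors with entries at most $2Hq^2$ in absolute value. It accepts a pair whose estimated norms satisfy these inequalities with $2,2,16$ in place of $4,4,32$. As $H\ge100$, the pair above passes this test, and the true norms of any pair that passes satisfy the inequalities with $1,1,8$.

The function $\psi(y)=\|U+yV\|-\|U\|$ is convex and $\psi(0)=0$. Hence on $[-H,H]$ we have $\psi(y)\le\|V\|/8$ and $\psi(y)\ge-\psi(-y)\ge-\|V\|/8$.
\end{proof}

\begin{theorem}\label{all}
Fix $d\ge2$ and any norm on $\mathbb R^d$. Freeze-Tag is strongly NP-hard, even with all robots at distinct points. This holds under many-one reductions if the norm is evaluable, and under Turing reductions in general. For every such norm, unless ETH fails, the problem cannot be decided in time $2^{o(n)}\Delta^{O(1)}$.
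\end{theorem}
\begin{proof}
Wake-up trees depend only on the distances between robots, so we may work in the plane of the first two coordinates. Take the numbers of Lemma~\ref{numbers}, and let $\mu$ be one more than the largest of them. Put $g=2\mu+1$ and $H=(3k+1)g$, and obtain $U,V$ from Lemma~\ref{flat}. Define \emph{deadlines} $\delta_1,\dots,\delta_{3k}$ by listing each $c_i$ twice and then $k$ copies of $a_k$.

We say that $xU+yV$ has \emph{column} $x$ and \emph{height} $y$. Place $n=9k$ robots:
\begin{itemize}
\item in column $0$, the source at height $0$ and robots at heights $a_1,\dots,a_{k-1}$;
\item in column $1$, a pair at heights $jg$ and $jg+b_j$, for each $j\in[k]$;
\item in column $2$, a pair at heights $jg$ and $jg+\mu-\delta_j$, for each $j\in[3k]$.
\end{itemize}
Measure lengths in units of $\|V\|$, and let $\rho=\|U\|/\|V\|\ge H$. Within a column, distance is difference of heights, and different pairs are at least $\mu+1$ apart. All heights lie in $[0,H]$. So by Lemma~\ref{flat}, points that are $s\in\{1,2\}$ columns apart have distance between $s(\rho-\frac18)$ and $s(\rho+\frac18)$. In particular, all the points are distinct.

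The \emph{lag} of a point in a wake-up tree is the total length of those edges on its path from the root that stay within a column. It is an integer. The lag of an edge is that of its initial point. We show that a matching gives makespan at most $2\rho+\mu+\frac14$, and that makespan less than $2\rho+\mu+\frac34$ gives a matching.

\medskip
$(\Longrightarrow)$ Let $\sigma,\pi$ be a matching. The source walks up column $0$. Each robot it awakens leaves at once, and the source leaves from the top. Thus $k$ robots leave, with lags $a_1,\dots,a_k$.

The robot with lag $a_{\sigma(j)}$ goes to the lower point of pair $j$ in column $1$. From there, one robot leaves for a pair with deadline $a_k$. The other awakens the upper point, from which two robots leave with lag $a_{\sigma(j)}+b_j$ for the two pairs corresponding to $c_{\pi(j)}$. In this way every pair of column $2$ receives its own robot, whose lag is at most the deadline. That robot awakens both points with lag at most $\mu$, hence by time $2\rho+\mu+\frac14$.

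\medskip
$(\Longleftarrow)$ Take a tree of makespan less than $2\rho+\mu+\frac34$. Each point of column $2$ is at distance at least $2\rho-\frac14$ from the origin, and at least $\mu+1$ from every occupied point outside its pair. So Lemma~\ref{count} applies, with the $3k$ pairs of column $2$ as goals. Consequently every edge lies on a path from the origin to column $2$.

Such a path never moves to an earlier column, since its length would then be at least $4\rho-\frac12$. Its length is at least $2\rho-\frac14$ plus its final lag. Hence all lags are at most $\mu$, and no edge joins different pairs of one column.

The $k$ points of column $0$ have $2k-1$ children, so exactly $k$ edges leave this column. Every pair of column $1$ needs one of them, and therefore receives exactly one. Let $\alpha_j$ be the lag of the edge entering pair $j$. The entered point is the parent of the other point of the pair. The latter has two children in column $2$, reached by edges of lag $\alpha_j+b_j$.

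We claim that the $i$-th smallest $\alpha_j$ is at least $a_i$. The points of column $0$ with lag less than $a_i$ form a connected set containing the root. In this column lag is at least height, so the set has at most $i$ points, and at most $i$ edges leave it. It omits the top point of column $0$, so one of these edges stays in the column. Thus at most $i-1$ of the $\alpha_j$ are less than $a_i$, as claimed. It follows that $\alpha_j\ge a_{\sigma(j)}$ for all $j$, for some permutation $\sigma$.

Goal $j$ is entered once, so it contains an edge of length $\mu-\delta_j$. Its entering edge therefore has lag at most $\delta_j$. Since $\alpha_j+b_j>a_k$, the $2k$ edges with these lags must enter the $2k$ goals with deadlines $c_1,c_1,\dots,c_k,c_k$. Comparing the sorted lists gives a permutation $\pi$ with
\[a_{\sigma(j)}+b_j\le\alpha_j+b_j\le c_{\pi(j)}\qquad\text{for all }j.\]
The two outer sides have the same sum over $j$, so $\sigma,\pi$ is a matching.

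\medskip
Returning to the original units, we need an integer $L$ at distance less than $\|V\|/4$ from $2\|U\|+(\mu+\frac12)\|V\|$. Estimating both norms and rounding gives error at most $\mu+3<H/4\le\|V\|/4$, which suffices.

The instance has $n=O(\nu)$ and $\Delta=\nu^{O(1)}$. If the norm is evaluable, it is computed in polynomial time. For any norm, $\lceil\|Z\|\rceil$ is the least feasible integer limit for the instance with two robots, at $0$ and $Z$. So the evaluations can be made through FTP queries, which gives a Turing reduction. An algorithm with running time $2^{o(n)}\Delta^{O(1)}$ would answer these queries in polynomial time. By Lemma~\ref{sat}, it would then decide 3SAT in time $2^{o(m)}$.
\end{proof}

For a strong lower bound on approximation schemes, the time limit has to be much smaller. With the $L_1$ distance we achieve $L=O(\nu^{1/(d-1)})$, by encoding the formula in crossings of lines instead of numbers.

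We first restate the formula on a graph $G$. It has a vertex $x$ for each variable and vertices $c^+,c^-$ for each clause $c$. If $x$ occurs in $c$, it is joined to both $c^+$ and $c^-$. The edges at each vertex $w$ are partitioned into \emph{options} of a common size $g_w$, of which $w$ must choose exactly $\kappa_w$:
\begin{itemize}
\item A variable has two options, its three edges to plus vertices and its three edges to minus vertices. It chooses one.
\item The options of $c^+$ and $c^-$ are single edges. The former chooses one, and the latter two.
\end{itemize}
A choice is \emph{perfect} if every edge is chosen by exactly one of its ends. Call $x$ true if it chooses its minus edges. In a perfect choice, $c^+$ takes the edges of the true variables of $c$, and $c^-$ those of the false ones. So a perfect choice exists iff the formula is satisfiable. Also, $\sum_w\kappa_wg_w=6\nu$ is the number of edges.

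When we subdivide an edge, the new vertex has to choose one of its two edges. This preserves both the existence or nonexistence of a perfect choice and the equality between $\sum_w\kappa_wg_w$ and the number of edges. We call a line \emph{vertical} if it is parallel to the $d$-th axis.

\begin{lemma}\label{layout}
Fix $d\ge2$. In polynomial time one can compute a subdivision $G'$ of $G$ of size $O(\nu)$, an integer $M=O(\nu^{1/(d-1)})$, distinct axis-parallel lines $\ell_w$ for its vertices, and distinct points $J_e\in[M]^d$ for its edges, such that:
\begin{enumerate}
\item $J_e\in\ell_w$ iff $w$ is an end of $e$;
\item exactly one end of each edge has a vertical line;
\item along $\ell_w$, the points of different options of $w$ lie in disjoint intervals.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D=d-1$ and $p=\lceil(3\nu)^{1/D}\rceil$. We use a classical routing fact (see \cite{BA}): every permutation of $[p]^D$ is a composition of $2D-1$ permutations, each changing only one coordinate. To see this for $D>1$, join the line in the first direction through each point to the one through its image. This gives a $p$-regular bipartite multigraph, which has a proper edge colouring with $p$ colours. Set the first coordinate of each point to its colour, route within each slice by induction, and then correct the first coordinate.

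Place the vertices of $G$ at distinct points of $[p]^D$. Split its edges into six matchings, which is possible because $G$ is bipartite with maximum degree six. For each matching, route the permutation that swaps the ends of its edges, and subdivide each edge along the trajectory of one end. Now each point hosts $O(1)$ vertices, and adjacent vertices differ in at most one coordinate.

Next replace every edge $uv$ by a path $uu'v'v$, with $u'$ at the point of $u$ and $v'$ at that of $v$. Greedily assign labels from $[h]$, with $h=O(1)$, so that vertices at a common point get different labels, while $u'$ and $v'$ get the same label if their points differ. Change the first coordinate $y_1$ of each vertex to $h(y_1-1)$ plus its label. The resulting placement $\phi$ is injective, lies in a grid of side $O(p)$, and makes adjacent vertices differ in exactly one coordinate.

For an edge $e=uv$, let $\Lambda_e$ be the line through $\phi(u)$ and $\phi(v)$. Two edges \emph{conflict} if the line of one contains an end of the other. A grid line holds $O(p)$ vertices, each of degree at most six, so each edge conflicts with $O(p)$ others. Greedily choose positive integers $z_e=O(p)$ that differ on conflicting edges. Use a separate, higher range for the edges on paths from variables to minus vertices.

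Give each current vertex $u$ the vertical line $\{\phi(u)\}\times\mathbb R$. Subdivide each edge $e=uv$ once more. The new vertex gets the line $\Lambda_e\times\{z_e\}$, and its two edges get the points $(\phi(u),z_e)$ and $(\phi(v),z_e)$. Distinctness and property 1 follow from the conflict rule, and property 2 holds by construction. Property 3 matters only for variables, where it follows from the two ranges.
\end{proof}

\begin{theorem}\label{approx}
Fix $d\ge2$ and consider Freeze-Tag in $\mathbb R^d$ with $L_1$ distance, where robots may share a point. Let $|I|$ denote the input size. Unless ETH fails, the problem cannot be decided in time $2^{o(L^{d-1})}|I|^{O(1)}$, and the minimum makespan cannot be approximated within $1+\epsilon$ in time $2^{o(1/\epsilon^{d-1})}|I|^{O(1)}$.
\end{theorem}
\begin{proof}
Take the layout of Lemma~\ref{layout}. Let $E_1,\dots,E_d$ be the unit vectors, compare points coordinatewise, and write $\Sigma V$ for the sum of the coordinates of $V$. Put
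\[K=2d+1,\qquad W=8K,\qquad X=W(M+1),\qquad L=(d+1)X.\]
Place $d$ robots at the origin. For each edge $e=uv$ of $G'$, with $\ell_u$ vertical, place one robot at the \emph{junction}
\[WJ_e+K(sE_1+s'E_d).\]
Here $s\le2$ counts the options of $u$ that follow the option containing $e$ in the increasing direction of $\ell_u$, and $s'\le1$ is the same count for $v$. We identify edges with their junctions. Then:
\begin{itemize}
\item[(A)] The junctions of an option form a chain. Junctions in different options of the same vertex are incomparable.
\end{itemize}
Indeed, on a vertical line the junctions of one option differ only in coordinate $d$, and a later option has larger coordinate $d$ and smaller coordinate $1$. On any other line, the later of the two junctions is larger in the direction of the line and smaller in coordinate $d$.

Now fix a direction $a\in[d]$, and let $i_1<\dots<i_{d-1}$ be the other directions. If $\ell_w$ has direction $a$, the \emph{name} of $w$ is the word formed by the fixed coordinates $i_1,\dots,i_{d-1}$ of $\ell_w$. Let $Y_a$ consist of the empty word $\varnothing$ and all prefixes of these names, including the names themselves. For $y=y_1\dots y_j\in Y_a$, define
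\[S_{a,y}=-aE_a+W\sum_{h=1}^{j}y_hE_{i_h}.\]
The point $S_{a,\varnothing}$ is left empty. The others are the \emph{starts} of direction $a$. A start holds $\kappa_w$ robots if $y$ is the name of $w$, and one robot otherwise.

The \emph{targets} of direction $a$ hold one robot each. In each of them, one \emph{large} coordinate is raised until $\Sigma Z=L-2a$:
\begin{itemize}
\item If $y\in Y_a$ has length $j\le d-2$, there is a target $Z_{a,y}$, obtained from $S_{a,y}$ by raising coordinate $i_{j+1}$.
\item If $y$ is the name of $w$, there are $\kappa_w(g_w+1)\le4$ \emph{targets of $w$}. The $r$-th is obtained from $S_{a,y}$ by adding $(r+1)K$ to every coordinate other than $a$, and then raising coordinate $a$.
\end{itemize}
Large coordinates are at least $L-2d-(d-1)X\ge X+K$. Every other coordinate of an occupied point is less than $X$, and is either negative or a multiple of $K$. There are $O(\nu)$ robots. Since $\sum_w\kappa_wg_w$ is the number of junctions, exactly half of the robots are at targets. We show that makespan at most $L$ is possible iff $G'$ has a perfect choice.

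\medskip
$(\Longrightarrow)$ Take a tree of makespan at most $L$. A target $Z_{a,y}$ has norm $L$. A target of a vertex has norm at least $L-2d$, and is at distance at least $K$ from all other occupied points. Indeed, a closer point would have only positive coordinates and be large in the same direction, and two such targets differ by at least $K$ in another coordinate. So Lemma~\ref{count} applies with the single targets as goals. The targets are leaves, and all other points have the maximum number of children.

The \emph{loss} of a point is the total amount by which coordinates decrease along its path from the root. A point $V$ is reached at time $\Sigma V$ plus twice its loss. Hence a target of direction $a$ has loss at most $a$, and every point has loss at most $d<K$. Let $V^+$ be $V$ with its negative coordinates replaced by zero. We obtain two rules.
\begin{itemize}
\item[(B)] $V^+$ is nondecreasing along every path away from the root, since a positive coordinate of an inner point could only drop by at least $K$.
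\item[(C)] Suppose the path from the root to a target of direction $a$ contains a point whose coordinate $a$ is $-a$. Then all its loss is spent on that coordinate, so it visits no start of another direction.
\end{itemize}
Consider the child of the origin on the path to $Z_{a,\varnothing}$. Junctions have only positive coordinates, so by (B) it is not a junction. By (C), it is a start of direction $a$ or $Z_{a,\varnothing}$ itself. These children are thus distinct for $a=1,\dots,d$, and they are all the children of the origin. Let $T_1,\dots,T_d$ be their subtrees, where a \emph{subtree} always consists of a point and all its descendants. The root of $T_a$ has coordinate $a$ equal to $-a$. So (C) applies to all targets of direction $a$ in $T_a$, and $T_a$ contains no target of a smaller direction.

For $y\in Y_a$, let $\mathcal Z(y)$ be the nonempty set of targets of direction $a$ created for $y$ and its extensions.

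\medskip
\noindent\emph{Claim.} Let $y\in Y_a$ have length $j\le d-2$. Let $T$ be a subtree of $T_a$ that contains $\mathcal Z(y)$ but not $S_{a,y}$, and whose root $R$ satisfies $R^+\ge S_{a,y}^+$. Then $T$ contains no other target. Its junctions form a disjoint union of options, with exactly $\kappa_w$ options for each vertex $w$ of direction $a$ whose name extends $y$, and no others.

\medskip
We use downward induction on $j$. Let $\Pi$ be the path from $R$ to $Z_{a,y}$. Each inner point $V$ on $\Pi$ satisfies $S_{a,y}^+\le V^+\le Z_{a,y}^+$. Its coordinate $a$ is not positive, so it is not a junction. By (C) it is a start of direction $a$, and the inequalities force $V=S_{a,yu}$ for some $u\in[M]$. One child of $V$ continues $\Pi$. The others are the roots of \emph{side subtrees}, one for each robot placed at $V$. The side subtrees and $\Pi$ partition $T$.

We treat the words $yu\in Y_a$ in increasing order of $u$, and show that the side subtrees at $S_{a,yu}$ contain exactly the targets $\mathcal Z(yu)$ and the required options. A target in $\mathcal Z(yu)$ has coordinate $i_{j+1}$ less than $W(u+1)$. By (B), it is not in a side subtree at $S_{a,yu'}$ with $u'>u$. The earlier steps exclude $u'<u$. Hence $S_{a,yu}$ lies on $\Pi$, and its side subtrees contain $\mathcal Z(yu)$.

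If $j<d-2$, there is a single such side subtree, and the induction hypothesis applies to it.

If $j=d-2$, then $yu$ is the name of a vertex $w$, and there are $\kappa_w$ side subtrees. Let $T'$ be one of them, and let $T''$ be the union of the paths from its root to the targets of $w$ that it contains. By (B), an inner point of $T''$ exceeds $S_{a,yu}$ by an amount in $[0,W)$ in each coordinate other than $a$. This excludes every other start of direction $a$, and (C) excludes the remaining starts. So the point is the junction of an edge $e$ with $J_e\in\ell_w$, which means that $e$ is incident to $w$.

These junctions all dominate the root of $T''$, so by (A) they lie in one option of $w$. Thus $T''$ has at most $g_w$ inner points, each with two children, and contains at most $g_w+1$ targets. Equality requires that it contain a whole option and both children of each of its junctions, and then $T''=T'$. The $\kappa_w$ side subtrees together contain all $\kappa_w(g_w+1)$ targets of $w$, so equality holds in each of them. This proves the claim.

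\medskip
Apply the claim to $T_a$ with $y=\varnothing$, for $a=1,\dots,d$ in turn. All targets of direction $a$ do lie in $T_a$: the earlier subtrees contain only their own targets, and the later ones have too much loss. Every junction lies in exactly one $T_a$, so the options obtained form a perfect choice.

\medskip
$(\Longleftarrow)$ Suppose we have a perfect choice. The $a$-th robot at the origin walks to $S_{a,\varnothing}$. For each $y\in Y_a$ of length at most $d-2$, the robot of $S_{a,y}$ walks straight to $Z_{a,y}$, awakening the starts $S_{a,yu}$ on its way.

Each of the $\kappa_w$ robots at the start of a vertex $w$ takes one chosen option, and visits its junctions in increasing order. Every junction is thereby assigned exactly once. The resulting $\kappa_w(g_w+1)$ robots go to distinct targets of $w$, which dominate all junctions of $w$. No coordinate decreases after the first move to $S_{a,\varnothing}$. So every target $Z$ of direction $a$ is reached at time $\Sigma Z+2a=L$, and all other points earlier.

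\medskip
As $L^{d-1}=O(\nu)$, the first assertion follows from Lemma~\ref{sat}. All distances are integers, so the minimum makespan is either at most $L$ or at least $L+1$. An approximation with $\epsilon=1/(2L)$ separates these cases, which proves the second assertion.
\end{proof}

\section{Conclusion}
In finite-dimensional normed spaces, the hardness of the FTP does not depend on the norm. The problem is easy on a line and strongly NP-hard, in the sense of Theorem~\ref{all}, from dimension two on, where ETH also rules out time $2^{o(n)}$.

The exact cost of approximation remains open. We do not know whether the $L_1$ problem has a scheme with dependence $2^{(1/\epsilon)^{d-1+o(1)}}$ on $\epsilon$, which would match Theorem~\ref{approx}, or whether that lower bound also holds for the Euclidean distance.

\end{document}
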